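\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Cpt}{\mathsf{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}

\title{Private Information Retrieval with $n-k$ Colluding Servers\\
in Characteristic Two:\\
The Capacity Is $1/n+\Theta(m^{-2})$ for $2\le k\le n-2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $m$ files be stored with an $[n,k]$ MDS code over $\F_q$, where $2\le k\le n-2$, and let any $t=n-k$ servers collude. The star product scheme of Freij-Hollanti, Gnilke, Hollanti and Karpuk then has rate $1/n$, and the capacity formula they proposed exceeds $1/n$ by an amount exponentially small in $m$. We show that for every such code of characteristic two, and for codes of odd characteristic that satisfy a cross-ratio condition, the capacity is $1/n+\Theta(m^{-2})$ as $m\to\infty$ with the code fixed. The lower bound is a scheme with zero error and perfect privacy in which the servers apply the Frobenius map to their data. For large $m$ it outperforms every $\F_q$-linear scheme, since these gain only an exponentially small amount.
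\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user downloads one of $m$ files from a set of servers while hiding which file it is \cite{chor}. The rate of a scheme is the size of a file divided by the size of the download, and the capacity is the supremum of all rates. We are concerned with the setting in which each file is spread over $n$ servers by an $[n,k]$ maximum distance separable (MDS) code, and any $t$ servers may compare their queries.

For generalized Reed--Solomon (GRS) codes and $1\le t\le n-k$, the star product scheme of Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK} has rate $1-(k+t-1)/n$. At the largest value $t=n-k$ the rate is $1/n$, and the scheme works for every MDS code; see \cite{TGE} and \cite[Example 2]{FGHK}. These rates do not depend on $m$, so one may ask how much can be gained when $m$ is finite. For $k=1$ \cite{SJ,SJcoll} and for $t=1$ \cite{BU}, the capacity is
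\begin{equation}\label{conj}
\frac{1-\frac{k+t-1}{n}}{1-\left(\frac{k+t-1}{n}\right)^m},
\end{equation}
and the gain is exponentially small in $m$. An early version of \cite{FGHK} conjectured that \eqref{conj} is an upper bound in general.

Sun and Jafar \cite{SJconj} disproved the conjecture with a scheme for two files and $(n,k,t)=(4,2,2)$. Sun, Tao, Xu and Zhang \cite{STXZ} extended this to families of two-file schemes. For many files, the published evidence has favoured \eqref{conj}. It is an upper bound for linear schemes of full support-rank \cite{HFLH}. It is attained for GRS codes with $n\ge kt$ \cite{SZ}, following the refinement and lifting method of \cite{DE}. We know of no published scheme that exceeds \eqref{conj} for large $m$.

We show that at $t=n-k$ the gain can be polynomial in $1/m$. Let $k,t\ge2$, and let $C$ be any $[n,k]$ MDS code over a field of characteristic two. By Corollary~\ref{main}, its capacity $\Cpt_m$ satisfies
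\[
\frac{1}{n^2\,t\binom{n-2}{t-1}\,m(m+n)}\;\le\;\Cpt_m-\frac1n\;\le\;\frac{9k^2t^2}{n\,m^2}
\qquad(m\ge2).
\]
The same holds in odd characteristic under the condition of Definition~\ref{admissible}. For these codes the conjecture therefore fails for all large $m$, and it predicts the wrong order of convergence. The two bounds agree in their dependence on $m$, but their constants are far apart.

The main result is the lower bound, proved in Section~\ref{scheme}. Our scheme is linear over the prime field but not over $\F_q$. This is unavoidable, because Theorem~\ref{linear} shows that $\F_q$-linear schemes gain only an exponentially small amount. That theorem and the general upper bound, Theorem~\ref{upper}, are proved in Section~\ref{bounds} for all $1\le t\le n-k$. For $t<n-k$ we have no matching construction. Section~\ref{sec:example} works out the case of four servers.

Several ingredients are borrowed. Most iterations of our scheme are iterations of \cite[Example 2]{FGHK} with one fixed extra term. Hiding a cheap request by making a similar one for every file is the symmetry principle of \cite{SJ}. Subfield-linear maps were used to beat $\F_q$-linear repair of Reed--Solomon codes in \cite{GW}. The upper bounds build on the converse arguments of \cite{SJconj}, and one step uses an auxiliary copy of the data in the spirit of \cite{ZY}.

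\section{Coding-Theoretic Preliminaries}

\subsection{Basic Definitions}

Throughout, $p$ is the characteristic of $\F_q$ and $[n]=\{1,\ldots,n\}$. We write $v(j)$ for the $j$th entry of a vector, $v_S$ for its restriction to $S$, $e_j$ for a standard basis vector, and $\langle\cdot,\cdot\rangle$ for the standard bilinear form. We abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$.

Let $C$ be an $[n,k]$ MDS code. In this section and in Section~\ref{scheme} we assume
\[
t=n-k,\qquad k\ge2,\qquad t\ge2,
\]
and put $D=C^\perp$. This is an $[n,t]$ MDS code, so a nonzero word of $D$ has at most $t-1$ zeros. For a $t$-set $S\subseteq[n]$ and $l\in S$, let $\delta_{S,l}$ be the unique word of $D$ that is $1$ at $l$ and $0$ on $S-l$. It has no zeros outside $S$. Every $d\in D$ satisfies
\begin{equation}\label{interp}
d=\sum_{l\in S}d(l)\,\delta_{S,l}.
\end{equation}

\subsection{Cross-Ratios}

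\begin{definition}\label{admissible}
Let $S$ be a $t$-set, and take distinct $l,l'\in S$ and distinct $h,h'\notin S$. We call
\begin{equation}\label{cross}
\frac{\delta_{S,l}(h)\,\delta_{S,l'}(h')}{\delta_{S,l}(h')\,\delta_{S,l'}(h)}
\end{equation}
a \emph{cross-ratio} of $C$, and say that it \emph{involves} $l,l',h,h'$. The code is \emph{admissible} if some coordinate is involved in no cross-ratio that lies in $\F_p$. We number the coordinates so that this one is $1$.
\end{definition}

For a GRS code with evaluation points $\alpha_1,\ldots,\alpha_n$, Lagrange interpolation shows that \eqref{cross} is the classical cross-ratio
\[
\frac{(\alpha_h-\alpha_{l'})(\alpha_{h'}-\alpha_l)}{(\alpha_h-\alpha_l)(\alpha_{h'}-\alpha_{l'})}.
\]

\begin{proposition}\label{chartwo}
If $p=2$, then $C$ is admissible.
\end{proposition}
\begin{proof}
The four factors in \eqref{cross} are nonzero. If the quotient were $1$, some nonzero combination of $\delta_{S,l}$ and $\delta_{S,l'}$ would vanish at $h$ and $h'$. It also vanishes on $S\setminus\{l,l'\}$, so it would have $t$ zeros, which is impossible. Hence no cross-ratio lies in $\F_2$.
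\end{proof}

\subsection{Frobenius Conjugates}

Write $\bar a=a^p$, and apply this map entrywise to vectors, matrices and sets of them. It is a field automorphism with fixed field $\F_p$. In particular $\langle w,\bar y\rangle=0$ for all $w\in\bar D$ and $y\in C$. If a vector $z$ has two nonzero entries whose ratio is not in $\F_p$, then $z$ and $\bar z$ are linearly independent.

Let
\[
\cT=\{T\subseteq[n-1]: |T|=t,\ 1\in T\}.
\]
For $T\in\cT$, let $\lambda_T$ be the word of $C$ with support $T+n$ and $\lambda_T(1)=1$. For a $t$-set $S$ and $l\in S$, define $z_{T,S,l}\in\F_q^T$ by
\begin{equation}\label{zdef}
z_{T,S,l}(h)=\lambda_T(h)\,\delta_{S,l}(h),\qquad h\in T.
\end{equation}
Admissibility is used only through the next lemma.

\begin{lemma}\label{key}
Let $C$ be admissible, let $T\in\cT$, and let $S$ be a $t$-set not contained in $T+n$. Then there are $l\in S$ and $v\in\F_q^T$ with
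\[
\langle z_{T,S,l},v\rangle=0\qquad\text{and}\qquad\langle \bar z_{T,S,l},v\rangle=1.
\]
\end{lemma}
\begin{proof}
We drop $T$ and $S$ from the subscripts. It suffices to find $l$ such that $z_l$ has two nonzero entries with ratio outside $\F_p$.

Suppose first that $|T\setminus S|\ge2$. Since $1\in T$, we can choose distinct $h,h'\in T\setminus S$ and distinct $l,l'\in S$ with $1$ among the four. The quotient of $z_l(h)/z_l(h')$ by $z_{l'}(h)/z_{l'}(h')$ is the cross-ratio \eqref{cross}. So one of these two ratios is outside $\F_p$.

Otherwise $S=T-h+u$ with $h\in T$ and $u\notin T+n$. Choose $l\in T\cap S$ with $1\in\{l,h\}$. The word $\lambda$ is orthogonal to $\delta_l$ and to $\delta_u$, so
\[
\lambda(l)+\lambda(h)\delta_l(h)+\lambda(n)\delta_l(n)=0,\qquad
\lambda(h)\delta_u(h)+\lambda(n)\delta_u(n)=0.
\]
Eliminating $\lambda(n)$ gives
\[
\frac{z_l(l)}{z_l(h)}=\frac{\lambda(l)}{\lambda(h)\delta_l(h)}
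=\frac{\delta_u(h)\,\delta_l(n)}{\delta_u(n)\,\delta_l(h)}-1.
\]
The last fraction is a cross-ratio involving $1$, so the ratio is outside $\F_p$.
\end{proof}

\section{Coded Storage and Private Information Retrieval}\label{model}

We use the storage model of \cite{FGHK}. The files $x^1,\ldots,x^m$ are independent and uniform in $\F_q^{b\times k}$, and have size $L=kb$. The number $b$ of rows may be chosen by the designer. Row $a$ of file $\ell$, where $0\le a<b$, is called \emph{row $(\ell,a)$} and is encoded as a word $y^{\ell,a}\in C$. Server $j$ stores the vector $y_j\in\F_q^{mb}$ of all symbols $y^{\ell,a}(j)$. Entropies are measured in $q$-ary units.

\begin{definition}
In a \emph{PIR scheme}, a user who wants $x^i$ draws queries $Q=(Q_1,\ldots,Q_n)$ from a distribution that depends on $i$, independently of the files. Server $j$ returns a response $r_j$, which is a fixed function of $Q_j$ and $y_j$. The scheme must be \emph{correct}: $x^i$ is determined by $Q$ and the responses. It \emph{protects against $t$ colluding servers} if, for every $t$-set $S$, the distribution of $Q_S$ does not depend on $i$.

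The scheme is \emph{linear} if each response is an $\F_q$-linear function of $y_j$ for each query, and \emph{additive} if each response is $\F_p$-linear.
\end{definition}

\begin{definition}
The \emph{rate} of a scheme is $L/(n\mu)$, where $\mu=\frac1n\sum_jH(r_j\mid Q_j)$. The \emph{capacity} $\Cpt_m$ is the supremum of the rates of schemes that protect against $t$ colluding servers, over all $b$.
\end{definition}

By privacy, $\mu$ does not depend on $i$. Measuring the download by entropy only strengthens our upper bounds. In the construction we count transmitted symbols, so the results hold under either convention.

We may freely enlarge the field. After a basis of $\F_{q^e}$ over $\F_q$ is fixed, $e$ rows of a file form one row over $\F_{q^e}$, encoded with the same generator matrix. This changes neither the cross-ratios nor the rate, and additive schemes remain additive.

\section{A Twisted PIR Scheme for $n-k$ Colluding Servers}\label{scheme}

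The star product scheme downloads $n$ symbols for each symbol of the file. Our scheme does the same, except in one \emph{short} iteration, where server $n$ is silent. To the sets in $\cT$, the short iteration shows the desired index. We hide it among \emph{decoys}, which show the same pattern for every other index. The difficulty is to make each decoy iteration deliver a desired symbol, so that none of them is wasted. The Frobenius map is used for this.

\subsection{Scheme Construction}\label{construction}

Let $C$ be admissible and $m\ge2$. After enlarging the field, we assume $q\ge\binom nt$, and hence $q\ge n$. Put
\begin{equation}\label{params}
N=mt\,|\cT|=mt\binom{n-2}{t-1},\qquad
b=\max\left\{N+1,\ \left\lceil\frac{(m+1)N+1}{k}\right\rceil\right\}.
\end{equation}
For each $T\in\cT$ fix a server $u_T\in[n-1]\setminus T$, which exists because $k\ge2$. Let $D_0=\{d\in D:d(n)=0\}$. A vector space over $\F_q$ is not a union of $q$ or fewer proper subspaces, so we can also fix a word $\eta\in D$ with no zero entry.

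For $T\in\cT$ and a $t$-set $S$, define a linear form on matrices $M\in\F_q^{T\times[n]}$ by
\begin{equation}\label{phi}
\phi_{T,S}(M)=\sum_{l\in S}\langle z_{T,S,l},M(\cdot,l)\rangle.
\end{equation}
It depends only on the submatrix $M_S$ of columns in $S$. Let $\bar\phi_{T,S}$ be the form with conjugated coefficients. Note that
\begin{equation}\label{diag}
\phi_{T,T}(M)=\sum_{h\in T}\lambda_T(h)\,M(h,h).
\end{equation}
For $\gamma\in\F_q$, let $\cM_T(\gamma)$ be the set of matrices that have all rows in $D$ and satisfy $\phi_{T,T}(M)=\gamma$. By \eqref{interp}, the forms $\phi_{T,S}$ and $\phi_{T,T}$ agree on matrices with rows in $D$. Therefore
\begin{equation}\label{restrict}
M\mapsto M_S\ \text{ is a bijection from $\cM_T(\gamma)$ onto the hyperplane }\{\phi_{T,S}=\gamma\}\subseteq\F_q^{T\times S}.
\end{equation}
The conjugate statement holds for $\overline{\cM_T(0)}$ and $\{\bar\phi_{T,S}=0\}$.

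If $S\ne T$, the nonzero form $\phi_{T,S}$ is not a multiple of $\phi_{T,T}$, because it ignores the columns in $T\setminus S$. So it does not vanish on all of $\ker\phi_{T,T}$. There are fewer than $q$ sets $S\ne T$, so we can fix a matrix $E_T\in\F_q^{T\times[n]}$ with
\begin{equation}\label{E}
\phi_{T,T}(E_T)=0,\qquad \phi_{T,S}(E_T)\ne0\quad\text{for every $t$-set }S\ne T.
\end{equation}

An \emph{iteration} assigns to each row $(\ell,a)$ a \emph{linear vector} $d^{\ell,a}\in\F_q^n$ and a \emph{twisted vector} $w^{\ell,a}\in\F_q^n$. It asks server $j$ for the symbol
\begin{equation}\label{response}
\sum_{\ell,a}\Bigl(d^{\ell,a}(j)\,y^{\ell,a}(j)+w^{\ell,a}(j)\,\overline{y^{\ell,a}(j)}\Bigr).
\end{equation}
The \emph{output} of the iteration is the sum of these $n$ symbols. A row with $d^{\ell,a}\in D$ and $w^{\ell,a}\in\bar D$ contributes nothing to the output.

Let $x^i$ be the desired file. All random choices below are uniform and independent.

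\medskip
1. \emph{The Short Iteration:} For every row, draw the linear vector from $D_0$ and the twisted vector from $\bar D_0$. Add $e_1$ to the linear vector of row $(i,0)$. All coefficients for server $n$ are zero.

\medskip
2. \emph{Decoy Iterations:} For each $T\in\cT$ and $\ell\in[m]$ there is a \emph{block} $(T,\ell)$ of $t$ iterations, indexed by $h\in T$. Within a block, the $t$ linear vectors of a row form a matrix $M\in\F_q^{T\times[n]}$, and its twisted vectors form a matrix $W$. For every row, draw $M$ from $\cM_T(0)$ and $W$ from $\overline{\cM_T(0)}$, with one exception for the matrix $M$ of row $(\ell,0)$:
\begin{itemize}
\item if $\ell\ne i$, draw it from $\cM_T(1)$;
\item if $\ell=i$, draw it from $\cM_T(0)$ and add $E_T$.
\end{itemize}
Number all the decoy iterations $a=1,\ldots,N$ in a fixed order. If iteration $a$ belongs to block $(T,\ell)$, add $e_{u_T}$ to the twisted vector of row $(i,a)$ in that iteration.

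\medskip
3. \emph{Plain Iterations:} List $k-1$ coordinates of $y^{i,0}$ other than $1$. For $1\le a\le N$, list $k-1$ coordinates of $y^{i,a}$ other than the server $u_T$ used in decoy iteration $a$. List $k$ coordinates of each remaining row of $x^i$. This gives $L-N-1$ symbols $y^{i,a}(j)$, and there is one plain iteration for each. In it, draw the linear vector of every row from $D$, and add $e_j$ to that of row $(i,a)$.

By \eqref{params} there are at least $mN$ plain iterations. Label the first $mN$ of them by the pairs $(\ell,a)\in[m]\times[N]$. In the iteration labelled $(\ell,a)$, the twisted vector of row $(\ell,a)$ is $\bar\eta$. All other twisted vectors in plain iterations are zero.

\medskip
4. \emph{Queries and Responses:} There are $L$ iterations in all. Let $A_j$ be the $L\times2mb$ matrix of the coefficients in \eqref{response} for server $j$, with one row for each iteration. The query $Q_j$ consists of the nonzero rows of the reduced row echelon form of $A_j$. Server $j$ returns the product of $Q_j$ with the vector $(y_j,\bar y_j)$. From this the user computes all the symbols \eqref{response} by taking linear combinations.

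\subsection{Proofs of Correctness and Privacy}

\begin{theorem}\label{correct}
The scheme of Section~\ref{construction} is additive and correct, and it downloads at most $nL-1$ symbols. Moreover $L\le(m+n)N$.
\end{theorem}
\begin{proof}
The Frobenius map is $\F_p$-linear, so the scheme is additive.

The output of the short iteration is $y^{i,0}(1)$, and the outputs of the plain iterations are the symbols listed in Step 3. Hence the user knows $k$ coordinates of $y^{i,0}$, and so all of it. If decoy iteration $a$ has index $h$ in block $(T,\ell)$, its output is
\[
\overline{y^{i,a}(u_T)}\quad\text{if }\ell\ne i,\qquad
\overline{y^{i,a}(u_T)}+\langle E_T(h,\cdot),y^{i,0}\rangle\quad\text{if }\ell=i.
\]
In both cases the user obtains $y^{i,a}(u_T)$. Thus $k$ coordinates of every row of $x^i$ are known, and they determine $x^i$.

Each $A_j$ has rank at most $L$, and $A_n$ has a zero row. This gives the bound on the download. Finally, $N\ge\binom{n-2}{t-1}\ge n-2\ge k$, so \eqref{params} gives $L\le(m+k)N+k\le(m+n)N$.
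\end{proof}

\begin{theorem}\label{private}
The scheme of Section~\ref{construction} protects against $t=n-k$ colluding servers.
\end{theorem}
\begin{proof}
Fix a $t$-set $S$. The query $Q_l$ depends only on the row space of $A_l$. So it suffices to give invertible row operations, performed separately on each $A_l$ with $l\in S$, that turn $(A_l)_{l\in S}$ into a tuple whose distribution does not depend on $i$. The operations themselves may depend on $i$ and $S$.

We aim for the following distribution, in which all the random objects are independent.
\begin{itemize}
\item[(a)] In each plain iteration, every $d_S$ is uniform on $\F_q^S$. The twisted vectors are the fixed ones of Step 3.
\item[(b)] In block $(T,\ell)$, the matrix $M_S$ is uniform on $\{\phi_{T,S}=1\}$ for row $(\ell,0)$, and on $\{\phi_{T,S}=0\}$ for all other rows. Every $W_S$ is uniform on $\{\bar\phi_{T,S}=0\}$.
\item[(c)] In the short iteration, every $d_S$ is uniform on $(D_0)_S$ and every $w_S$ is uniform on $(\bar D_0)_S$.
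\end{itemize}
Property (a) already holds, since $D_S=\F_q^S$ and translation preserves the uniform distribution. By \eqref{restrict}, the actual distribution departs from (b) and (c) only through the added terms $e_{u_T}$, $E_T$ and $e_1$. We deal with these in turn.

\smallskip
\emph{The terms $e_{u_T}$.} Let decoy iteration $a$ belong to block $(T,\ell)$. If $u_T\notin S$, its added term does not appear in the matrices we consider. Suppose $u_T\in S$. In this block, the matrix $W_S$ of row $(i,a)$ is then uniform on $\{\bar\phi_{T,S}=\gamma\}$ for some constant $\gamma$.

As $u_T\notin T+n$, Lemma~\ref{key} provides $l\in S$ and $v\in\F_q^T$. Let $\pi$ be the row of $A_l$ belonging to the plain iteration labelled $(i,a)$. For each $h\in T$, subtract
\[
\gamma\,v(h)\,\overline{\eta(l)}^{\,-1}\,\pi
\]
from the row of $A_l$ belonging to iteration $h$ of the block. This changes only column $l$ of the matrices $M$ and $W$ in the block.

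The only nonzero twisted coefficient in $\pi$ is $\overline{\eta(l)}$, at row $(i,a)$. So just one matrix $W$ changes, namely that of row $(i,a)$, and its column $l$ decreases by $\gamma v$. Since $\langle\bar z_{T,S,l},v\rangle=1$, this $W_S$ becomes uniform on $\{\bar\phi_{T,S}=0\}$.

Each matrix $M$ of the block has its column $l$ translated by a multiple of $v$, and the multiple is determined by $\pi$. Since $\langle z_{T,S,l},v\rangle=0$, this translation preserves every hyperplane on which $\phi_{T,S}$ is constant. Conditional on the plain iterations, the matrices $M_S$ are therefore still independent and uniform on the same hyperplanes. In particular they remain independent of the plain iterations.

We perform this operation for every $a$. The resulting distribution is the one we would have if the terms $e_{u_T}$ had never been added.

\smallskip
\emph{The terms $E_T$ with $T\ne S$.} In block $(T,i)$, the matrix $M_S$ of row $(i,0)$ is uniform on $\{\phi_{T,S}=\kappa\}$, where $\kappa=\phi_{T,S}(E_T)$. By \eqref{E}, $\kappa\ne0$. All other matrices of this block are uniform on linear subspaces. Dividing the $t$ rows of this block by $\kappa$, in every $A_l$, makes the block satisfy (b).

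\smallskip
\emph{The term $e_1$, and the term $E_S$ if $S\in\cT$.} Suppose $S\notin\cT$, so that $1\notin S$ or $n\in S$. If $1\notin S$, then $(e_1)_S=0$. If $1,n\in S$, then $(e_1)_S$ is the restriction of $\delta_{S,1}\in D_0$. In both cases (c) holds, and we are done.

Now suppose $S\in\cT$, and let
\[
\Lambda(\gamma)=\Bigl\{\xi\in\F_q^S:\sum_{h\in S}\lambda_S(h)\xi(h)=\gamma\Bigr\}.
\]
Every $d\in D$ is orthogonal to $\lambda_S$, whose support is $S+n$. Hence $(D_0)_S=\Lambda(0)$. In the short iteration, $d_S$ is thus uniform on $\Lambda(1)$ for row $(i,0)$ and on $\Lambda(0)$ for all other rows. Every $w_S$ is uniform on $\overline{\Lambda(0)}$.

Compare this with block $(S,i)$. By \eqref{diag} and \eqref{E}, the diagonal of every $M_S$ in this block is uniform on $\Lambda(0)$, including that of row $(i,0)$. The diagonal of every $W_S$ is uniform on $\overline{\Lambda(0)}$. All off-diagonal entries are uniform and independent of the diagonals.

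For each $h\in S$, exchange in $A_h$ the row of the short iteration with the row of iteration $h$ of block $(S,i)$. This exchanges each $d_S$ with the diagonal of the corresponding $M_S$, and each $w_S$ with the diagonal of the corresponding $W_S$. Afterwards block $(S,i)$ satisfies (b), and the short iteration satisfies (c).
\end{proof}

\subsection{Remarks on Scheme Construction}

The scheme saves one symbol, so its gain is of order $1/L$. Hiding the short iteration takes a number of decoys proportional to $m$. Hiding each desired symbol carried by a decoy takes $m$ plain iterations, one for each file. This is why $L$ has order $m^2$. Nothing further has to be hidden, because the twisted vectors of the plain iterations are fixed and their linear vectors are uniform on any $t$ servers.

The assumption $t=n-k$ is used when the responses are added. This single parity check cancels the contribution of $C\star C^\perp$ and that of $\bar C\star\bar C^\perp$ at once. For $t<n-k$, the star product scheme uses several parity checks, and these need not cancel the conjugate terms.

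\section{Bounds on the Capacity}\label{bounds}

In Theorems~\ref{upper} and~\ref{linear}, $C$ is any $[n,k]$ MDS code and $1\le t\le n-k$. We put $c=n-k-t+1$, so that the rate obtained in \cite{FGHK} for GRS codes is $c/n$.

\begin{theorem}\label{upper}
For $m\ge2$, every PIR scheme that protects against $t$ colluding servers has rate at most
\[
\frac cn+\frac{9k^2t^2}{n\,m^2}.
\]
\end{theorem}
\begin{proof}
For $J\subseteq[m]$, write $H_J$ and $\MI_J$ for entropy and mutual information conditional on $Q$ and on the files outside $J$. Let $Z$ be an auxiliary random variable, independent of the files and queries. We use three observations.

First, consider such a quantity whose arguments are functions of the files, $Z$ and the queries to at most $t$ servers. It is the expectation of a function of those queries, so by privacy it does not depend on the requested index.

Second, for any set $U$ of servers, the files are independent given $y_U$ and $Z$. Hence, for a function $R$ of the files, $Z$ and $Q$, the quantity $\MI_J(x^i;R\mid y_U,Z)$ can only decrease when the set $J\ni i$ grows, and
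\begin{equation}\label{average}
\sum_{i\in J}\MI_J(x^i;R\mid y_U,Z)\le H(R\mid Q).
\end{equation}

Third, let $K$ and $P$ be disjoint sets of $k$ and $t-1$ servers, and let $B$ be a function of the files, $Z$ and $Q_P$. For $i\in J$ we have
\begin{equation}\label{leak}
\MI_J(x^i;r_K,r_P,B\mid Z)\le\sum_{u\in K}\MI_J(x^i;r_u,r_P,B\mid y_{K-u},Z).
\end{equation}
To see this, identify $x^i$ with its $k$ shares at the servers $u\in K$, and expand the left side by the chain rule. The share at $u$ is independent of $y_{K-u}$, so its term can only grow when we condition on all of $y_{K-u}$. Given $y_{K-u}$, the responses $r_{K-u}$ are known, and the share at $u$ is equivalent to $x^i$. This proves \eqref{leak}. Each term on its right side involves the queries to only $t$ servers.

Let $G(s)$ be the average of $H_J(r_T\mid y_U)$ over all $J$ of size $s$ and all disjoint sets $T,U$ of sizes $t$ and $k-1$. Then $G(s)-G(s-1)$ is the average of $\MI_J(x^i;r_T\mid y_U)$ with $i\in J$ and $|J|=s$. So $G$ is concave, and clearly $G(m)\le t\mu$.

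There are $c$ servers outside $K\cup P$. When $x^i$ is requested, correctness gives
\[
L\le\MI_{[m]}(x^i;r_K,r_P)+\sum_{j\notin K\cup P}H(r_j\mid Q_j).
\]
Apply \eqref{leak} with $B$ and $Z$ constant, and average over $i$, $K$ and $P$. We obtain
\begin{equation}\label{step1}
L\le c\mu+k\bigl(G(m)-G(m-1)\bigr).
\end{equation}

Next we bound $G(s)$ from below. Fix $J$ of size $s\ge1$, sets $K$ and $P$ as above, and $U\subset K$ of size $k-1$. Let $Z$ be an independent copy of $y_U$. For $j\notin K\cup P$, consider the unique database that stores $y_j$ at server $j$ and $Z$ at the servers in $U$. Let $B_j$ be the responses that the servers in $P$ would give to $Q_P$ on this database, and let $B=(B_j)_j$.

This database is uniform and independent of $Q$, and server $j$ would respond to it with $r_j$. Its files outside $J$ are determined by $Z$ and the original files outside $J$. Therefore
\[
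H_J(r_j\mid B_j,Z)\le H_J(r_j\mid r_P,y_U).
\]
When $x^i$ is requested and $i\in J$, correctness now gives
\[
L\le\MI_J(x^i;r_K,r_P,B\mid Z)+\sum_{j\notin K\cup P}H_J(r_j\mid r_P,y_U).
\]
Bound the first term by \eqref{leak}. By the first observation, none of the resulting terms depends on the requested index. We may thus average over $i\in J$ using \eqref{average}, and then over $J$, $K$, $P$ and $U$. The tuple $(r_u,r_P,B)$ consists of $t+c(t-1)\le2ct$ responses, so the first term contributes at most $2kct\mu/s$. The chain rule gives
\[
\sum_{j\in T}H_J(r_j\mid r_{T-j},y_U)\le H_J(r_T\mid y_U),
\]
so the second term contributes at most $cG(s)/t$. Hence
\begin{equation}\label{step2}
G(s)\ge\frac{tL}{c}-\frac{2kt^2\mu}{s}.
\end{equation}

If $L\le c\mu$, there is nothing to prove. Otherwise $G(m)\le t\mu<tL/c$. Take $s=\lfloor m/2\rfloor$, so that $s(m-s)\ge2m^2/9$. Concavity and \eqref{step2} give
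\[
G(m)-G(m-1)\le\frac{G(m)-G(s)}{m-s}\le\frac{2kt^2\mu}{s(m-s)}\le\frac{9kt^2\mu}{m^2}.
\]
Substituting this in \eqref{step1} and dividing by $n\mu$ completes the proof.
\end{proof}

The proof uses only that each file is encoded separately and that any $k$ of its shares are independent and determine it. If correctness is relaxed to $H(x^i\mid r_{[n]},Q)\le\varepsilon L$, the proof goes through with $(1-\varepsilon)L$ in place of $L$. So the bound also covers MDS array codes and schemes with vanishing error.

\begin{theorem}\label{linear}
Every linear PIR scheme that protects against $t$ colluding servers has rate at most
\[
\frac{c/n}{1-\beta^m},\qquad\text{where }\beta=\frac{kt}{kt+c}.
\]
\end{theorem}
\begin{proof}
Let $V_j\subseteq\F_q^{mb}$ be the space of linear forms in $y_j$ revealed by server $j$, so that $H(r_j\mid Q_j)=\mathbb E\dim V_j$. Let $g_j\in\F_q^k$ be column $j$ of the generator matrix. As forms on the database, the responses span $\sum_jV_j\otimes g_j$. When $x^i$ is requested, this space contains all $L$ coordinates of $x^i$.

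Write $V_S^J$ for the projection of $\sum_{j\in S}V_j$ to the coordinates of the files in $J$. For $a\le t$, let $\rho_a(s)$ be the average of $\mathbb E\dim V^J_S$ over $|S|=a$ and $|J|=s$. By privacy, these expectations do not depend on the requested index.

For a set $P$ of $t-1$ servers, put
\[
\Omega^J=V_P^J\otimes\F_q^k+\sum_{j\notin P}V_j^J\otimes g_j.
\]
If the requested index $i$ lies in $J$, then $\Omega^J$ contains the coordinates of $x^i$. They span the kernel of the projection onto $\Omega^{J-i}$, so
\begin{equation}\label{split}
\dim\Omega^J=L+\dim\Omega^{J-i}.
\end{equation}
Any $k$ of the vectors $g_j$ are independent. Hence, for every $J$ and every $k$-set $K$ disjoint from $P$,
\[
\sum_{j\in K}\dim\bigl(V^J_{P+j}/V_P^J\bigr)\ \le\ \dim\Omega^J-k\dim V_P^J\ \le\ \sum_{j\notin P}\dim\bigl(V^J_{P+j}/V^J_P\bigr).
\]
In \eqref{split}, use the upper bound for $J$ and the lower bound for $J-i$. Then average over $J$, $i\in J$, $P$ and $K$. As $n-t+1=k+c$, this gives
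\[
L+k\rho_t(s-1)\le k\rho_t(s)+c\bigl(\rho_t(s)-\rho_{t-1}(s)\bigr).
\]
Dimension is submodular, so $\rho_a(s)$ is concave in $a$. Thus $\rho_t(s)-\rho_{t-1}(s)\le\rho_t(s)/t$, and therefore $\rho_t(s)\ge\beta\bigl(\rho_t(s-1)+L/k\bigr)$. Starting from $\rho_t(0)=0$, we find
\[
t\mu\ge\rho_t(m)\ge\frac{tL}{c}\,(1-\beta^m).\qedhere
\]
\end{proof}

\begin{corollary}\label{main}
Let $2\le k\le n-2$ and $t=n-k$. Let $C$ be an admissible $[n,k]$ MDS code, for instance any $[n,k]$ MDS code of characteristic two. Then for all $m\ge2$,
\[
\frac{1}{n^2\,t\binom{n-2}{t-1}\,m(m+n)}\;\le\;\Cpt_m-\frac1n\;\le\;\frac{9k^2t^2}{n\,m^2}.
\]
For all sufficiently large $m$, the scheme of Section~\ref{construction} has a rate larger than \eqref{conj} and larger than that of every linear scheme.
\end{corollary}
\begin{proof}
By Theorems~\ref{correct} and~\ref{private}, the scheme has rate at least
\[
\frac{L}{nL-1}>\frac1n+\frac1{n^2L},\qquad\text{with }L\le(m+n)N.
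\]
This is the lower bound. The upper bound is Theorem~\ref{upper} with $c=1$, and Proposition~\ref{chartwo} covers characteristic two. Both \eqref{conj} and the bound of Theorem~\ref{linear} exceed $1/n$ by an exponentially small amount, which gives the last claim.
\end{proof}

Some condition on the code is needed for additive schemes. Suppose that $C$ has a generator matrix with entries in $\F_p$, and let $q=p^e$. Each row over $\F_q$ then splits into $e$ rows over $\F_p$. An additive scheme becomes a linear scheme over $\F_p$, and Theorem~\ref{linear} applies to it. We do not know whether non-additive schemes can gain a power of $1/m$ for such codes. For $k,t\ge2$ and $t<n-k$, we also do not know whether the order $m^{-2}$ in Theorem~\ref{upper} is attained.

\section{An example with four servers}\label{sec:example}

We take $(n,k,t)=(4,2,2)$, the parameters of the counterexample in \cite{SJconj}.

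\begin{example}
Let $\F_4=\{0,1,\omega,\omega^2\}$, and store each row $(x,x')$ as
\[
(x,\ x',\ x+x',\ x+\omega x').
\]
We group rows in pairs and work over $\F_{16}$, so that $q\ge\binom42$. The dual code is $D=\{(a+a',\,a+\omega a',\,a,\,a')\}$, and $D_0$ is spanned by $(1,1,1,0)$. In the short iteration, servers $1$, $2$ and $3$ thus receive the same coefficients, except that one coefficient of file $i$ is changed at server $1$. The pairs that can see this change form $\cT=\{\{1,2\},\{1,3\}\}$.

Consider $T=\{1,2\}$, for which $\lambda_T=(1,1,0,\omega^2)$ and $u_T=3$. The defining condition of a decoy block is $M(1,1)=M(2,2)$, and likewise for $W$. The first request to server $1$ and the second request to server $2$ therefore look like a short iteration.

To the pair $S=\{1,3\}$, the same condition appears as
\[
M(1,1)+\omega M(2,1)+\omega^2M(2,3)=0,\qquad
W(1,1)+\omega^2W(2,1)+\omega W(2,3)=0.
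\]
A desired symbol requested from server $3$ in the second iteration violates the second equation. Now add a multiple of $v=(\omega,1)$ to column $1$ of $M$ and of $W$. The first left side is unchanged, while the second changes by that multiple, since $\omega+\omega^2=1$. This is how the plain iterations absorb the violation.

Here $N=4m$ and $L=4m^2+4m+2$, so the rate is at least
\[
\frac{4m^2+4m+2}{16m^2+16m+7}.
\]
This exceeds the conjectured value \eqref{conj} whenever $16m^2+16m+8<(4/3)^m$, which holds for all $m\ge35$. It exceeds the bound of Theorem~\ref{linear} whenever $16m^2+16m+8<(5/4)^m$, which holds for all $m\ge48$.
\end{example}

For these parameters, the order of the gain of additive schemes is now known for every code. After scaling coordinates, any $[4,2]$ MDS code has the form $(x,\,x',\,x+x',\,x+\gamma x')$ with $\gamma\ne0,1$. Its cross-ratios are images of $\gamma$ under M\"obius maps defined over $\F_p$. If $\gamma\notin\F_p$, the code is admissible, and the best additive rate is $\frac14+\Theta(m^{-2})$. If $\gamma\in\F_p$, every additive scheme has rate at most $\frac14\bigl(1-(4/5)^m\bigr)^{-1}$.

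\end{document}
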